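# Stable and Spectrally Consistent Approximation of Koopman Generators from Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator EDMD (gEDMD) turns samples of a continuous-time system into a matrix, whose exponential is used for forecasting and whose eigenvalues are used for analysis. Čukarska et al. recently showed that these exponentials need not inherit the growth bound of the Koopman semigroup. We show that solving one algebraic Riccati equation removes this obstruction for every strongly continuous semigroup on a Hilbert space and every dictionary. The corrected matrix has the same size and uses the same data. It inherits the growth or decay rate up to an arbitrarily small loss, and its forecasts converge for every complete sequence of dictionaries, with a computable error bound valid at all times. If the generator has compact resolvent, its eigenvalues are recovered with their multiplicities and without spurious limits. No symmetry or sectoriality is needed. For $N$ dictionary functions, $O(N\log N)$ suitably weighted samples suffice. In contrast, we prove that unregularised gEDMD with random ReLU features has a sharp stability threshold at $N^{9/2}$ samples, already for $\dot x=-x$ with uniformly distributed data.

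## 1 Introduction

The generator of a Koopman semigroup encodes the evolution of all observables in one linear operator. The gEDMD algorithm (Klus et al., 2020) estimates its compression to the span of a dictionary. Since the generator is unbounded, convergence of these compressions on individual observables says little about their exponentials or eigenvalues.

Čukarska et al. (2026) met this difficulty when constructing gEDMD dictionaries from random features. They proved convergence of forecasts for quasi-contractive systems, given an unspecified amount of data. They also found a sampling density and dictionaries for which gEDMD loses exponential boundedness. They left open which densities are safe, how much data is needed, and whether another estimator has better spectral guarantees.

Behind these lies one question. *Can an arbitrary dictionary be turned into a linear model with reliable forecasts and eigenvalues, using about as much data as ordinary least squares?* We answer it affirmatively for forecasts in full generality, and for eigenvalues whenever the resolvent is compact. Our contributions are as follows.

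- We construct a corrected generator that preserves exponential bounds and gives convergent forecasts for every $C_0$-semigroup on a Hilbert space (Theorem 1).
- We show that for bounded random features, a ridge version converges whenever the number of independent samples grows faster than $\log N$ (Corollary 1).
- We prove spectral convergence along the whole sequence, with multiplicities, in an explicit region. For generators with compact resolvent this region is the entire plane (Theorem 2).
- We determine the sharp sample threshold for uncorrected gEDMD in a model problem. It shows that sampling noise alone can destroy exponential boundedness (Theorem 3).

The correction rests on a minimal-residual principle that Turkington (2013) used in statistical mechanics. Appendix A discusses this and other related work.

## 2 Methodology

### 2.1 Koopman generator & gEDMD

Let $\mathcal F$ be a separable complex Hilbert space, usually $L^2(\mu)$. Let $\mathcal K^t$ be a $C_0$-semigroup on $\mathcal F$ with generator $\mathcal L$. Its domain $\mathcal D$ carries the graph norm $\|g\|_{\mathcal D}^2=\|g\|^2+\|\mathcal Lg\|^2$. For a flow $\dot x=F(x)$ we have $\mathcal Lg=F\cdot\nabla g$, and for a diffusion $\mathcal L$ is the Kolmogorov operator. Every $C_0$-semigroup satisfies
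$$\|\mathcal K^t\|\le We^{\omega_0t},\qquad t\ge0,\tag{1}$$
for some $W\ge1$ and $\omega_0\in\mathbb R$. Quasi-contractivity is the case $W=1$.

A dictionary is a linearly independent family $\phi_1,\dots,\phi_N\in\mathcal D$ with span $V$. Write $d_V(g)=\inf_{v\in V}\|g-v\|_{\mathcal D}$. A sequence $V_N$ is *complete* if $d_{V_N}(g)\to0$ for all $g\in\mathcal D$. This is the usual requirement in gEDMD theory (Llamazares-Elias et al., 2024). The spaces need not be nested.

The data are the values of $\phi_i$ and $\mathcal L\phi_i$ at points $x_1,\dots,x_M$. Given weights $w_m>0$, put $\langle f,g\rangle_M=M^{-1}\sum_mw_mf(x_m)\overline{g(x_m)}$ and
$$G_{ij}=\langle\phi_j,\phi_i\rangle_M,\qquad C_{ij}=\langle\mathcal L\phi_j,\phi_i\rangle_M,\qquad H_{ij}=\langle\mathcal L\phi_j,\mathcal L\phi_i\rangle_M.$$
The gEDMD operator $\hat{\mathcal L}:V\to V$ has the matrix $G^{-1}C$.

### 2.2 Sampling

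We need only one property of the sample. For some $\kappa\ge1$,
$$\kappa^{-1}\|f\|^2\le\|f\|_M^2\le\kappa\|f\|^2\qquad\text{for all }f\in E:=V+\mathcal LV.\tag{2}$$
The constant $\kappa$ need not tend to one. Condition (2) is standard in least-squares approximation (Cohen et al., 2013; Cohen & Migliorati, 2017), which gives the following bound.

**Lemma 1 (Sample size).** *Let $\mathcal F=L^2(\mu)$ for a probability measure $\mu$. Let $f_1,\dots,f_n$ be an orthonormal basis of $E$, and put $k=\sum_j|f_j|^2$. Draw the points independently in one of two ways:*

- *from $\mu$ with $w_m=1$, and set $k_*=\operatorname{ess\,sup}k$;*
- *from $(k/n)\,d\mu$ with $w_m=n/k(x_m)$, and set $k_*=n\le2N$.*

*If $M\ge7k_*\log(4N/p)$, then (2) holds with $\kappa=2$ with probability at least $1-p$.*

Neither the norm of $\mathcal L$ on $V$ nor the target accuracy appears in this bound.

### 2.3 Riccati gEDMD

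At each instant, gEDMD chooses the velocity $\dot u\in V$ that minimises $\|\dot u-\mathcal Lu\|_M$. We instead minimise the discounted residual of the whole future path,
$$\int_0^\infty e^{-2\omega t}\|\dot u-\mathcal Lu\|_M^2\,dt.$$
This is a linear-quadratic control problem, so its solution obeys an autonomous linear equation $\dot u=Au$. The minimum is a quadratic form $\langle Xu(0),u(0)\rangle_M$. A change of variables then absorbs this form into the norm.

> **Algorithm 1 (Riccati gEDMD).** Input: $G,C,H$ and parameters $\omega>\omega_0$, $\tau>0$.
>
> 1. Change the basis of $V$ so that $G=I$.
> 2. Compute the solution $X\ge0$ of
> $$(C-\omega)^*X+X(C-\omega)-X^2+H-C^*C=0.\tag{3}$$
> 3. Set $A=C-X$ and $S=(I+\tau X)^{1/2}$.
> 4. Return $B=SAS^{-1}$, regarded as an operator on $V$.

The solution in step 2 exists and is unique (Lemma 2). It can be found from a Schur decomposition of size $2N$. If $V$ is invariant under $\mathcal L$, then $X=0$ and $B=\hat{\mathcal L}$.

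## 3 Theoretical results

This section contains the statements and proof sketches. Complete proofs follow in Appendices B–D.

### 3.1 Convergence Results

**Assumption 1.** The semigroup satisfies (1), and $\omega>\omega_0$ and $\tau>0$ are fixed. Each dictionary comes with an inner product $\langle\cdot,\cdot\rangle_M$ on $E$ satisfying (2), with a common $\kappa$.

Negative $\omega_0$ and $\omega$ are allowed. Put $\theta=(2\tau(\omega-\omega_0))^{-1/2}$. For $g\in V$, the number
$$\varepsilon(g)=\big(\|g\|_M^2-\|S^{-1}g\|_M^2\big)^{1/2}$$
is computable from the data. For $g\in\mathcal F$, the smallest residual attainable in the dictionary is
$$\mathcal E_V(g)=\inf_w\Big(\|w(0)-g\|^2+\tau\int_0^\infty e^{-2\omega t}\|\dot w-\mathcal Lw\|^2dt\Big)^{1/2},$$
where $w$ ranges over all $C^1$ curves in $V$ with $e^{-\omega t}w(t)\to0$.

**Theorem 1 (Exponential boundedness and convergence).** *Under Assumption 1 the following hold.*

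1. *For every dictionary and all $t\ge0$,*
$$\|e^{tB}\|\le\kappa^2W\sqrt{1+\theta^2}\;e^{\omega t}.$$
2. *For every $g\in V$ and all $t\ge0$,*
$$\|e^{tB}g-\mathcal K^tg\|\le\sqrt\kappa\,(1+W+W\theta)\,\varepsilon(g)\,e^{\omega t},\qquad\varepsilon(g)\le\sqrt\kappa\,\mathcal E_V(g).$$
3. *If $V_N$ is complete and $g_N\in V_N$ converges to $g$ in $\mathcal F$, then*
$$\sup_{t\ge0}e^{-\omega t}\|e^{tB_N}g_N-\mathcal K^tg\|\to0.$$

*Proof sketch.* Along $\dot u=Au$, the quantity $e^{-2\omega t}\langle Xu,u\rangle_M$ decreases by exactly the discounted residual incurred. By Duhamel's formula, $u$ can outgrow the true semigroup only by incurring residual. Hence $\|u\|_M^2+\tau\langle Xu,u\rangle_M=\|Su\|_M^2$ remains controlled. ∎

With exact inner products and large $\tau$, the constants in part 1 come arbitrarily close to $(W,\omega_0)$. Lemma 3 bounds $\mathcal E_V(g)$ by best-approximation errors along the true orbit, so approximation rates for a dictionary give forecast rates.

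For random features, a ridge term removes the need to bound $k_*$ or to design the sample. Write $\Phi c=N^{-1/2}\sum_jc_j\phi_j$, form $G,C,H$ from the functions $N^{-1/2}\phi_j$, and run Algorithm 1 on
$$G+2\eta I,\qquad C+\eta(2\omega_0-1)I,\qquad H+\eta\big(\omega_0^2+(\omega_0-1)^2\big)I.\tag{4}$$
Here $B$ acts on coefficient vectors, and the features may be linearly dependent.

**Corollary 1 (Random features).** *Let $\mathcal F=L^2(\mu)$ for a probability measure $\mu$. Let $\phi_1,\phi_2,\dots$ be i.i.d. elements of $\mathcal D$ with $|\phi_j|,|\mathcal L\phi_j|\le1$, and suppose the support of their law has dense span in $\mathcal D$. Draw $M$ points i.i.d. from $\mu$, independently of the features, with unit weights. Let $N\to\infty$, $\eta\to0$ and $\eta M/\log N\to\infty$. For $g\in\mathcal F$, let $c_N$ minimise $\|\Phi c-g\|_M^2+2\eta|c|^2$. Then*
$$\sup_{t\ge0}e^{-\omega t}\|\Phi e^{tB}c_N-\mathcal K^tg\|\to0\quad\text{in probability}.$$

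### 3.2 Spectral Convergence

Let $\|\cdot\|_e$ denote the distance to the compact operators, and define
$$\Omega=\bigcup_{\operatorname{Re}z=\omega}\big\{\lambda\in\mathbb C:\ \kappa\,|\lambda-z|\,\|(z-\mathcal L)^{-1}\|_e<1\big\}.$$
If $\mathcal L$ has compact resolvent, then $\Omega=\mathbb C$.

**Theorem 2 (Convergence of the spectrum).** *Let Assumption 1 hold and let $V_N$ be complete. The spectrum of $\mathcal L$ in $\Omega$ consists of isolated eigenvalues of finite algebraic multiplicity, and the following hold.*

1. *Each compact subset of $\Omega\setminus\sigma(\mathcal L)$ contains no eigenvalue of $B_N$ for large $N$.*
2. *Let $\lambda_0\in\Omega$ be an eigenvalue of algebraic multiplicity $m$. Each sufficiently small disc around $\lambda_0$ contains exactly $m$ eigenvalues of $B_N$ for large $N$, counted with multiplicity. The associated spectral subspaces converge in gap to that of $\mathcal L$.*
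3. *If $\mathcal K^t$ is compact for $t>0$, then $\Omega=\mathbb C$. Moreover, the eigenvalues of $B_N$ in any half-plane $\operatorname{Re}\lambda\ge b$ lie in a bounded set independent of $N$.*
4. *If $\mathcal K^t$ is unitary, every eigenvalue $\lambda$ of $B_N$ satisfies*
$$\operatorname{dist}(i\operatorname{Im}\lambda,\sigma(\mathcal L))^2\le\kappa^2(\omega-\operatorname{Re}\lambda)^2-\omega^2.$$

*Proof sketch.* Equation (3) implies $\|(z-A)v\|_M=\|(z-\mathcal L)v\|_M$ whenever $\operatorname{Re}z=\omega$. The approximate resolvents are therefore the true resolvent multiplied by uniformly bounded operators. They inherit its compactness uniformly in $N$. ∎

For compact semigroups, parts 1–3 show that the leading eigenvalues and the spectral gap converge. Part 4 covers invertible measure-preserving flows, including chaotic ones. As $\kappa\to1$, eigenvalues can accumulate on the imaginary axis only at points of the true spectrum.

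### 3.3 Limitation of gEDMD: sampling noise

Consider the system in the counterexample of Čukarska et al., namely $\dot x=-x$ on $[-1,1]$, but let $\mu$ be uniform. Then $\|\mathcal K^t\|=e^{t/2}$, so the system is quasi-contractive. The dictionary consists of $1$, $x$ and $N$ ReLU neurons with independent uniform kinks. This is the law given by their vector field-driven version of SWIM sampling (Bolager et al., 2023), because $|F(y)-F(x)|/|y-x|$ is constant. The $M$ data points are i.i.d. from $\mu$, independent of the neurons, and have unit weights.

**Theorem 3 (Sharp sample threshold for gEDMD).** *In this setting, let $N\to\infty$ with $M\ge N^2\log^2N$.*

1. *If $M/N^{9/2}\to\infty$, then for each $\epsilon>0$, with probability tending to one,*
$$\|e^{t\hat{\mathcal L}}\|\le(1+\epsilon)e^{(1/2+\epsilon)t}\qquad\text{for all }t\ge0.$$
2. *If $M/N^{9/2}\to0$, then for each $t_*>0$,*
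$$\sup_{0\le t\le t_*}\|e^{t\hat{\mathcal L}}\|\to\infty\quad\text{in probability}.$$
3. *In both cases, (2) holds with constants $\kappa_N\to1$ with probability tending to one. Thus Theorem 1 applies to Riccati gEDMD on the same data.*

*Proof sketch.* Among $N$ random kinks, three come within distance of order $N^{-3/2}$. They support a narrow hat function, whose Rayleigh quotient has sampling error of order $N^{9/4}M^{-1/2}$. The hat generates an exponentially localised oscillating mode, and the sampling error becomes its growth rate. No part of the mesh produces an error of larger order. ∎

## 4 Examples

**Flows with an arbitrary density.** Let $F$ be Lipschitz on a compact forward-invariant set in $\mathbb R^d$, and let $\mu$ have a density between positive constants $\alpha$ and $\beta$. By Lemma 1 of Čukarska et al., (1) holds with $W=\sqrt{\beta/\alpha}$ and $\omega_0=d\operatorname{Lip}(F)/2$. Every such density is therefore safe for Riccati gEDMD, including the cusp density in their counterexample. Algorithm 1 does not need to know the density.

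**Underdamped Langevin dynamics.** Let
$$\mathcal L=p\cdot\nabla_q-\nabla U(q)\cdot\nabla_p-p\cdot\nabla_p+\Delta_p,\qquad d\mu\propto e^{-U(q)-|p|^2/2}dq\,dp,$$
where $U$ is smooth and equals a positive definite quadratic form outside a compact set. The semigroup is compact for $t>0$, and satisfies (1) with some $\omega_0<0$ on $L^2(\mu)$ modulo constants (Hérau & Nier, 2004).

Theorem 2 gives convergence of all eigenvalues for every complete sequence of dictionaries. If $1\in V$, then (2) passes to the quotient by constants, which amounts to using centred covariances in Algorithm 1. Theorem 1 with $\omega\in(\omega_0,0)$ then gives exponential decay uniformly in $N$, and convergence uniformly in time, modulo constants.

Uncorrected gEDMD fails here even with exact integrals. Take $d=1$ and $U=q^2/2$. Let $V$ be spanned by the polynomials of degree less than $n$ and the Hermite polynomial $\mathrm{He}_n(q)$. Polynomials are dense and invariant under $\mathcal K^t$, so they form a core and this sequence is complete. However, $\mathcal L\,\mathrm{He}_n(q)=np\,\mathrm{He}_{n-1}(q)$ is orthogonal to $V$. Thus gEDMD reports a false conserved quantity for every $n\ge1$.

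## 5 Conclusion

The loss of exponential boundedness in gEDMD can always be repaired within the given dictionary. The residual matrix $H-C^*C$, commonly used to test computed eigenpairs, contains enough information to do so. The same correction removes spectral pollution for generators with compact resolvent.

**Limitations.** The method needs an upper bound on the growth rate and exact values of $\mathcal L\phi_i$ at the samples. The weighted design in Lemma 1 depends on $E$, and hence on $\mathcal L$, although Corollary 1 avoids this. We do not recover continuous spectrum. Theorem 3 concerns one system and gEDMD without truncation or ridge terms. No numerical experiments are reported.

## A Related Works

**Generator estimation.** Nüske et al. (2023) and Llamazares-Elias et al. (2024) bound the distance between empirical and exact Galerkin matrices. The latter also study subsequential limits of eigenpairs. Čukarska et al. (2026) deduce convergence of semigroups from quasi-contractivity. Kostic et al. (2024, 2025) obtain spectral guarantees for kernel estimators of self-adjoint and sectorial generators. Our proofs of Theorems 1 and 2 never compare an empirical matrix with its exact counterpart, which is why a constant $\kappa$ suffices.

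**Minimal-residual closures.** Turkington & Plecháč (2010) and Turkington (2013) minimise a time-integrated Liouville residual to close Hamiltonian dynamics. Near equilibrium they obtain a Riccati equation whose solution acts as dissipation. The operator $A$ is a discounted, sampled version of that construction. Parish & Carlberg (2021) minimise residuals over time windows in model reduction. To our knowledge, the operator $B$ and the guarantees proved here are new.

**Residual methods.** The matrix $H$ is the generator analogue of the additional matrix in ResDMD (Colbrook & Townsend, 2024). Colbrook (2022) uses the same inner products to compute $\mathcal K^tg$ with error control for general semigroups, through contour integrals and adaptive truncation. Theorem 1 provides a single finite-dimensional semigroup on a prescribed dictionary.

**Spectral pollution.** For skew-adjoint $\mathcal L$ and, formally, $\omega=0$, equation (3) factorises the quadratic pencil that defines second order relative spectra (Davies, 1998; Levitin & Shargorodsky, 2004). Their convergence to isolated eigenvalues of self-adjoint operators is known (Boulton & Strauss, 2010). Our passage from a resolvent factorisation to spectral convergence follows the method of collective compactness (Anselone, 1971).

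**Preservation of decay.** Discretisations of exponentially stable systems can lose uniform decay (Banks et al., 1991; Liu et al., 2026). Remedies have been developed for particular equations and bases, including Langevin dynamics (Roussel & Stoltz, 2018). Theorem 1 with $\omega<0$ applies to all exponentially stable semigroups on Hilbert spaces and all finite-dimensional trial spaces in $\mathcal D$.

## B Exponential boundedness and convergence of forecasts

### B.1 Cited Results & Notation

Adjoints and positivity of operators on $V$ refer to $\langle\cdot,\cdot\rangle_M$. We write $P_N$ for the $\mathcal F$-orthogonal projection onto $V_N$. Besides basic semigroup theory (Engel & Nagel, 2000), we use two standard results.

**(R)** (Lancaster & Rodman, 1995.) Let $Y$ be a square matrix and $Q\ge0$. Suppose no eigenvector of $Y$ with eigenvalue in the closed right half-plane lies in $\ker Q$. Then $Y^*X+XY-X^2+Q=0$ has a unique solution $X\ge0$, and all eigenvalues of $Y-X$ have negative real part.

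**(C)** (Tropp, 2012, Theorem 1.1.) Consider the average of $M$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $k_*$. Its spectrum lies in $[1/2,2]$ except with probability at most $2ne^{-M/(7k_*)}$. For $0<\delta<1$, it lies in $[1-\delta,1+\delta]$ except with probability at most $2ne^{-\delta^2M/(3k_*)}$.

*Proof of Lemma 1.* In the basis $f_1,\dots,f_n$, the form $f\mapsto w_m|f(x_m)|^2$ has mean $I$ and norm $w_mk(x_m)\le k_*$. Apply (C) with $n\le2N$. ∎

### B.2 The Residual Identity

**Lemma 2.** *Equation (3) has a unique solution $X\ge0$, and $\sigma(A)\subset\{\operatorname{Re}\lambda<\omega\}$. For all $v,w\in V$,*
$$\|w-\mathcal Lv\|_M^2=\|w-Av\|_M^2-2\operatorname{Re}\langle Xv,w-\omega v\rangle_M.\tag{5}$$

*Proof.* Put $Q=H-C^*C$. Since $\hat{\mathcal L}v$ is the sample-orthogonal projection of $\mathcal Lv$ onto $V$,
$$\langle Qv,v\rangle_M=\|\mathcal Lv-\hat{\mathcal L}v\|_M^2.$$
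Suppose $\hat{\mathcal L}v=\lambda v$ and $Qv=0$ with $v\ne0$. By (2), $\mathcal Lv=\lambda v$, so $\operatorname{Re}\lambda\le\omega_0<\omega$. Thus (R) applies to $Y=\hat{\mathcal L}-\omega$ and gives the first two claims.

Substituting $\hat{\mathcal L}=A+X$ in (3) gives
$$\langle Qv,v\rangle_M=-\|Xv\|_M^2-2\operatorname{Re}\langle Xv,(A-\omega)v\rangle_M.$$
By Pythagoras, $\|w-\mathcal Lv\|_M^2=\|w-Av-Xv\|_M^2+\langle Qv,v\rangle_M$. Expanding the square yields (5). ∎

For any $C^1$ curve $u$ in $V$, identity (5) with $(v,w)=(u,\dot u)$ reads
$$e^{-2\omega t}\|\dot u-\mathcal Lu\|_M^2=e^{-2\omega t}\|\dot u-Au\|_M^2-\frac d{dt}\Big(e^{-2\omega t}\langle Xu,u\rangle_M\Big).\tag{6}$$

**Lemma 3.** *The function $\mathcal E_V$ is $1$-Lipschitz on $\mathcal F$. For $g$ in the domain of $\mathcal L^2$,*
$$\mathcal E_V(g)^2\le d_V(g)^2+2\tau\int_0^\infty e^{-2\omega t}\big(d_V(\mathcal K^tg)^2+d_V(\mathcal K^t\mathcal Lg)^2\big)dt.\tag{7}$$
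*If $V_N$ is complete, then $\mathcal E_{V_N}(g)\to0$ for every $g\in\mathcal F$.*

*Proof.* The first claim is the triangle inequality. Let $P^{\mathcal D}$ be the graph-orthogonal projection onto $V$, and take $w(t)=P^{\mathcal D}\mathcal K^tg$. This curve is admissible, and
$$\dot w-\mathcal Lw=(P^{\mathcal D}-I)\mathcal K^t\mathcal Lg-\mathcal L(P^{\mathcal D}-I)\mathcal K^tg.$$
This gives (7). Its integrand is at most $W^2e^{-2(\omega-\omega_0)t}(\|g\|_{\mathcal D}^2+\|\mathcal Lg\|_{\mathcal D}^2)$. Dominated convergence proves the last claim on the domain of $\mathcal L^2$. That domain is dense, and the Lipschitz bound extends the claim to $\mathcal F$. ∎

### B.3 Proof of Theorem 1

Fix $g\in V$, and put $v=S^{-1}g$ and $u(t)=e^{tA}v$. Then $e^{tB}g=Su(t)$. Define
$$r=\dot u-\mathcal Lu,\qquad\rho(t)^2=\tau\int_0^te^{-2\omega s}\|r(s)\|_M^2ds.$$
Integrating (6) gives
$$\rho(t)^2+\tau e^{-2\omega t}\langle Xu(t),u(t)\rangle_M=\tau\langle Xv,v\rangle_M=\varepsilon(g)^2.\tag{8}$$
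As $u$ is a $C^1$ curve in $\mathcal D$, we have $u(t)-\mathcal K^tv=\int_0^t\mathcal K^{t-s}r(s)\,ds$. Since $r(s)\in E$, the bounds (1) and (2) and Cauchy–Schwarz give
$$e^{-\omega t}\|u(t)-\mathcal K^tv\|\le\sqrt\kappa\,W\theta\rho(t).\tag{9}$$

*Part 1.* Put $\Lambda=\kappa W\sqrt{1+\theta^2}\ge1$. By (2) and (9),
$$e^{-\omega t}\|u(t)\|_M\le\kappa W\big(\|v\|_M+\theta\rho(t)\big)\le\Lambda\big(\|v\|_M^2+\rho(t)^2\big)^{1/2}.$$
Together with (8), this gives
$$
\begin{aligned}
e^{-2\omega t}\|Su(t)\|_M^2&\le\Lambda^2\big(\|v\|_M^2+\rho(t)^2\big)+\tau e^{-2\omega t}\langle Xu(t),u(t)\rangle_M\\
&\le\Lambda^2\big(\|v\|_M^2+\tau\langle Xv,v\rangle_M\big)=\Lambda^2\|g\|_M^2.
\end{aligned}
$$
Converting the operator norm back to that of $\mathcal F$ costs a factor $\kappa$.

*Part 2.* For $s\ge1$ we have $(s-1)^2\le s^2-1$ and $(1-s^{-1})^2\le1-s^{-2}$. Apply these to $S$ and use (8) to obtain
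$$\|(S-I)u(t)\|_M\le e^{\omega t}\varepsilon(g),\qquad\|v-g\|_M\le\varepsilon(g),\qquad\rho(t)\le\varepsilon(g).$$
The error bound follows from (9) and the decomposition
$$e^{tB}g-\mathcal K^tg=(S-I)u(t)+(u(t)-\mathcal K^tv)+\mathcal K^t(v-g).$$

For any admissible curve $w$, integrating (6) gives
$$\int_0^\infty e^{-2\omega t}\|\dot w-\mathcal Lw\|_M^2dt\ge\langle Xw(0),w(0)\rangle_M.$$
Diagonalising $X$ shows that
$$\min_{y\in V}\big(\|y-g\|_M^2+\tau\langle Xy,y\rangle_M\big)=\langle(I-S^{-2})g,g\rangle_M=\varepsilon(g)^2.$$
Take $y=w(0)$, apply (2) and minimise over $w$. This gives $\varepsilon(g)^2\le\kappa\,\mathcal E_V(g)^2$.

*Part 3.* By Lemma 3, $\mathcal E_{V_N}(g_N)\le\mathcal E_{V_N}(g)+\|g_N-g\|\to0$. Apply part 2 to $g_N$ and (1) to $g_N-g$. ∎

### B.4 Proof of Corollary 1

On $\mathcal F\oplus\mathbb C^N\oplus\mathbb C^N$, consider the generator $\tilde{\mathcal L}=\mathcal L\oplus\omega_0I\oplus(\omega_0-1)I$. Its semigroup satisfies (1). Let $\tilde V$ be the range of
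$$\iota c=(\Phi c,\sqrt\eta\,c,\sqrt\eta\,c).$$
Use the sample inner product in the first component and the Euclidean one in the others. The resulting matrices are exactly (4).

*Norm equivalence.* An element $\iota a+\tilde{\mathcal L}\iota b$ has the form $(f,\sqrt\eta\,p,\sqrt\eta\,q)$, with $p=a+\omega_0b$ and $q=p-b$. The bounds on the features give
$$|f(x)|\le|a|+|b|\le(2+|\omega_0|)(|p|+|q|).$$
Given the features, the forms $|f(x_m)|^2+\eta|p|^2+\eta|q|^2$ therefore have mean $I$ and norm at most $1+2(2+|\omega_0|)^2/\eta$. By (C), condition (2) holds with $\kappa=2$ with probability tending to one.

*Approximation.* Fix $h$ in the support of the feature law and $\epsilon>0$. Let $n_N$ count the indices $j\le N$ with $\|\phi_j-h\|_{\mathcal D}<\epsilon$. Almost surely, $n_N/N$ has a positive limit. The average of these features equals $\Phi c$ with $|c|^2=N/n_N$. Since $\eta\to0$, we get $\limsup d_{\tilde V}(h,0,0)\le\epsilon$.

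The map $h\mapsto d_{\tilde V}(h,0,0)$ is a seminorm bounded by $\|h\|_{\mathcal D}$. By separability and the density assumption, almost surely it tends to zero for all $h\in\mathcal D$. The proof of Lemma 3 then gives $\mathcal E_{\tilde V}(g,0,0)\to0$. By density of $\mathcal D$, there are also vectors $c_N^\circ$, independent of the sample points, with $\|\iota c_N^\circ-(g,0,0)\|\to0$.

*The initial condition.* By Markov's inequality, the ridge objective at $c_N^\circ$ tends to zero in probability. So does its minimum, and hence $\|\iota(c_N-c_N^\circ)\|_M\to0$ in probability. By (2), $\|\iota c_N-(g,0,0)\|\to0$ in probability. Apply part 2 of Theorem 1 to $\iota c_N$, use the Lipschitz bound of Lemma 3 and (1), and take first components. ∎

## C Convergence of the spectrum

Taking $w=zv$ in (5) gives
$$\|(z-\mathcal L)v\|_M^2=\|(z-A)v\|_M^2+2(\omega-\operatorname{Re}z)\langle Xv,v\rangle_M.\tag{10}$$
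In particular, by (2),
$$\|(z-\mathcal L)v\|\le\kappa\|(z-A)v\|\qquad\text{for }v\in V,\ \operatorname{Re}z=\omega.\tag{11}$$

**Lemma 4 (Consistency).** *Let $V_N$ be complete. For each $g\in\mathcal D$ there are $g_N\in V_N$ with $g_N\to g$, $\mathcal Lg_N\to\mathcal Lg$ and $A_Ng_N\to\mathcal Lg$.*

*Proof.* Put $f=(\omega+1-\mathcal L)g$ and $f_N=S_N^{-1}P_Nf$. By Appendix B.3, $\varepsilon(P_Nf)\to0$. Hence $f_N\to f$ and $\langle X_Nf_N,f_N\rangle_M\to0$. Define
$$g_N=(\omega+1-A_N)^{-1}f_N=\int_0^\infty e^{-(\omega+1)t}e^{tA_N}f_N\,dt.$$
Cauchy–Schwarz and (8) give $\|(A_N-\mathcal L)g_N\|_M^2\le\langle X_Nf_N,f_N\rangle_M\to0$. Thus $(\omega+1-\mathcal L)g_N\to f$, which means that $g_N\to g$ in $\mathcal D$. The limit of $A_Ng_N$ follows. ∎

**Proof of Theorem 2.** As $A_N$ and $B_N$ are similar, we work with $A_N$ until Step 4. Parts 1 and 2 are local, so we may restrict $\lambda$ to a closed disc $\Delta$ centred at a point $z$ with $\operatorname{Re}z=\omega$, inside the corresponding set in the definition of $\Omega$. Write $R=(z-\mathcal L)^{-1}$ and $\zeta=z-\lambda$.

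If $\lambda\in\sigma(\mathcal L)\cap\Delta$, then $1/\zeta\in\sigma(R)$ and $|1/\zeta|>\|R\|_e$. Hence $\lambda$ is an isolated eigenvalue of finite algebraic multiplicity.

*Step 1: factorisation.* Define $\Theta_N=(z-\mathcal L)(z-A_N)^{-1}P_N$. By (11), $\|\Theta_N\|\le\kappa$. For the vectors of Lemma 4, $\Theta_N(z-A_N)g_N=(z-\mathcal L)g_N$. Since $z-\mathcal L$ is onto, it follows that $\Theta_N\to I$ strongly.

Split $R=R_c+R_s$, with $R_c$ compact and $\kappa\|R_s\|\max_\Delta|\zeta|<1$. Put
$$J_N(\lambda)=(I-\zeta R_s\Theta_N)^{-1},\qquad J(\lambda)=(I-\zeta R_s)^{-1}.$$
By the Neumann series, these are holomorphic and uniformly bounded, and $J_N\to J$ strongly, uniformly on $\Delta$. Therefore $\|(J_N-J)R_c\|\to0$ uniformly on $\Delta$.

If $v\in V_N$ and $f=(\lambda-A_N)v$, then $v=R\Theta_N(\zeta v+f)$. Equivalently,
$$v=J_NR_c\Theta_N(\zeta v+f)+J_NR_s\Theta_Nf.\tag{12}$$

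*Step 2: no spurious eigenvalues.* Suppose that, along a subsequence, $\lambda_N\to\lambda$ in $\Delta$ and there are unit vectors $v_N\in V_N$ with $(\lambda_N-A_N)v_N\to0$. By (12), a further subsequence converges to a unit vector $v$. It satisfies $v=\zeta Rv$, so $\mathcal Lv=\lambda v$.

Consequently, on each compact subset of $\Delta\setminus\sigma(\mathcal L)$, the resolvents $(\lambda-A_N)^{-1}$ exist and are uniformly bounded for large $N$. This proves part 1. With Lemma 4, it also shows that $(\lambda-A_N)^{-1}P_N\to(\lambda-\mathcal L)^{-1}$ strongly there.

*Step 3: multiplicity.* Let $\Gamma\subset\Delta$ be a small circle that isolates $\lambda_0$ from the rest of $\sigma(\mathcal L)$. The projections
$$\Pi_N=\frac1{2\pi i}\oint_\Gamma(\lambda-A_N)^{-1}P_N\,d\lambda$$
converge strongly to the Riesz projection $\Pi$ of $\lambda_0$. Hence $\operatorname{rank}\Pi_N\ge m$ for large $N$.

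The last term of (12) is holomorphic inside $\Gamma$ and integrates to zero. Therefore
$$\Pi_N=\frac1{2\pi i}\oint_\Gamma J(\lambda)R_cY_N(\lambda)\,d\lambda+o(1)$$
in operator norm, where $Y_N=\Theta_N(\zeta(\lambda-A_N)^{-1}P_N+I)$ is uniformly bounded. Applied to unit vectors, the integrand takes values in one compact set. So does the integral, because closed convex hulls of compact sets are compact.

Thus every sequence of unit vectors $v_N=\Pi_Nv_N$ has a convergent subsequence, and its limit lies in $\operatorname{ran}\Pi$. If $\operatorname{rank}\Pi_N>m$ infinitely often, we could choose such vectors orthogonal to $\operatorname{ran}\Pi$, a contradiction. So the ranks eventually agree, and the ranges converge in gap.

*Step 4: the subspaces of $B_N$.* These are $S_N\operatorname{ran}\Pi_N$. Let unit vectors $v_N\in\operatorname{ran}\Pi_N$ converge to $v$ along a subsequence. Integrating $\lambda(\lambda-A_N)^{-1}v_N$ over $\Gamma$ gives $A_Nv_N\to\mathcal Lv$. Then
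$$(z-\mathcal L)v_N=\Theta_N(z-A_N)v_N\to(z-\mathcal L)v,$$
so $(A_N-\mathcal L)v_N\to0$. Identity (10) at the point $\omega+1$ gives $\langle X_Nv_N,v_N\rangle_M\to0$. Hence $(S_N-I)v_N\to0$, which completes part 2.

*Step 5: parts 3 and 4.* For any eigenvalue $\lambda$ of $A_N$, apply (11) to an eigenvector with $z=\omega+i\operatorname{Im}\lambda$. This gives
$$\|(\omega+i\operatorname{Im}\lambda-\mathcal L)^{-1}\|^{-1}\le\kappa(\omega-\operatorname{Re}\lambda).\tag{13}$$
A compact semigroup has compact resolvent and is norm continuous for $t>0$. By the Riemann–Lebesgue lemma, the left side of (13) then tends to infinity with $|\operatorname{Im}\lambda|$. As $\operatorname{Re}\lambda<\omega$, part 3 follows. If $\mathcal L$ is skew-adjoint, the square of the left side equals $\omega^2+\operatorname{dist}(i\operatorname{Im}\lambda,\sigma(\mathcal L))^2$. This gives part 4. ∎

## D The sample threshold for gEDMD

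We prove Theorem 3. The symbols $O_P$ and $o_P$ denote bounds in probability, and "w.h.p." means with probability tending to one. Put
$$s_N=N^{9/4}M^{-1/2}.$$

### D.1 The Random Mesh

Let $-1=y_0<y_1<\dots<y_{N+1}=1$ be the endpoints and ordered kinks. The space $V$ consists of the continuous piecewise affine functions on this mesh. Use its basis of hat functions $\phi_0,\dots,\phi_{N+1}$, and write $v_i=v(y_i)$.

Put $h_m=\mu([y_{m-1},y_m])$ and $\ell_i=h_i+h_{i+1}$, with $h_0=h_{N+2}=0$. Uniform spacings can be represented as $h_m=e_m/\sum_ke_k$, where $e_1,\dots,e_{N+1}$ are independent standard exponentials. The denominator is $(1+o_P(1))N$. The mass matrix of a cell has eigenvalues $h_m/6$ and $h_m/2$, so
$$\tfrac16\sum_i\ell_i|v_i|^2\le\|v\|^2\le\tfrac12\sum_i\ell_i|v_i|^2.\tag{14}$$

Since $\mathcal Lv=-xv'$, the space $E$ lies in the space of possibly discontinuous piecewise affine functions. On that space, $k_*\le4/\min_{1\le m\le N+1}h_m=O_P(N^2)$. Apply (C) with $\delta=(\log N)^{-1/4}$. W.h.p., all such functions satisfy
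$$|\langle f,g\rangle_M-\langle f,g\rangle|\le\delta\|f\|\|g\|.$$
This proves part 3.

The matrices $G$ and $C$ are tridiagonal in the hat basis. Applying the last estimate on each cell gives, uniformly in the indices,
$$G_{ii}=(1+o(1))\frac{\ell_i}3,\qquad G_{i,i-1}+G_{i,i+1}=(1+o(1))\frac{\ell_i}6,\qquad|C_{ik}|\le2.\tag{15}$$

### D.2 Stability Above the Threshold

Define the sampling errors $D_{ik}=C_{ik}-\langle\mathcal L\phi_k,\phi_i\rangle$ and $\tilde D_{ik}=D_{ik}/\sqrt{\ell_i\ell_k}$. Integration by parts gives
$$\operatorname{Re}\langle\mathcal Lv,v\rangle_M=\tfrac12\|v\|^2-\tfrac14\big(|v_0|^2+|v_{N+1}|^2\big)+\operatorname{Re}\sum_{i,k}D_{ik}v_k\bar v_i.\tag{16}$$
By (14), the last sum has modulus at most $6\|\tilde D\|_F\|v\|^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Given the mesh, $D_{ik}$ is centred, and
$$\mathbb E[D_{ik}^2\mid\text{mesh}]\le M^{-1}\sum_mh_m^{-1},\tag{17}$$
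where the sum runs over the cells common to the supports of $\phi_i$ and $\phi_k$. Therefore
$$\mathbb E\big[\|\tilde D\|_F^2\mid\text{mesh}\big]\le\frac2M\sum_{m=1}^{N+1}\frac1{h_m}\Big(\frac1{\ell_{m-1}^2}+\frac1{\ell_m^2}\Big).$$
In this sum, the two boundary terms are $O_P(N^3)$. Each of the other $2N$ terms is $(\sum_ke_k)^3$ times a variable distributed as $Z=1/(e_1(e_1+e_2)^2)$.

The event $Z>a$ forces $e_1^3<1/a$ and $e_1e_2^2<1/a$. This region has area $2a^{-2/3}$, so $\mathbb P(Z>a)\le2a^{-2/3}$ and $\mathbb E\min(Z,a)\le6a^{1/3}$. By Markov's inequality, a sum of $2N$ such variables exceeds $a$ with probability at most $12Na^{-2/3}$, whatever their dependence. Their sum is thus $O_P(N^{3/2})$, and
$$\|\tilde D\|_F=O_P(s_N).\tag{18}$$

If $M/N^{9/2}\to\infty$, then $s_N\to0$. By (16), w.h.p. $\operatorname{Re}\langle\hat{\mathcal L}v,v\rangle_M\le(\frac12+\epsilon)\|v\|_M^2$ for all $v\in V$. Grönwall's inequality and part 3 prove part 1.

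### D.3 Instability Below the Threshold

Now $s_N\to\infty$ and $s_N\le N^{5/4}/\log N$. Fix $b\ge1$ and put $n=\lceil\log^2N\rceil$. Implicit constants may depend on $b$.

*Step 1: a thin hat with positive error.* Call an even index $j\in[0.8N,0.9N]$ *thin* if
$$e_j,e_{j+1}\in[bN^{-1/2},2bN^{-1/2}].$$
These events are independent, and their number converges in law to a Poisson variable of mean $b^2/20$. W.h.p., every thin $j$ has $\operatorname{supp}\phi_j\subset[1/2,1]$ and
$$(\log N)^{-3}\le e_k\le\log N\qquad\text{for }|k-j|\le n+1,\ k\notin\{j,j+1\}.\tag{19}$$
Indeed, the expected number of thin indices violating (19) is $O(n\log^{-3}N)\to0$.

Condition on the mesh. For thin $j$, the error $D_{jj}$ is the centred sample mean of $-x\phi_j\phi_j'$. This function is $O(N^{3/2})$, has mean $o(1)$, and has variance comparable to $N^{3/2}$. For distinct thin indices, the supports overlap in a null set. As $M/N^{3/2}\to\infty$, the multivariate Lindeberg theorem shows that any fixed number of the standardised errors converge to independent standard normal variables.

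A standard normal variable exceeds $1$ with probability greater than $1/7$. Hence, with probability at least $1-e^{-b^2/140}-o(1)$, some thin $j$ satisfies
$$\tilde D_{jj}\ge cs_N,\tag{20}$$
where $c=c(b)>0$.

For any thin $j$, consider the remaining entries of $\tilde D$ whose indices are both within distance $n-1$ of $j$. By (17) and (19), their Frobenius norm is
$$O_P\big(N^2(\log N)^{3/2}M^{-1/2}\big)=o_P(s_N).\tag{21}$$
Since the number of thin indices is $O_P(1)$, this holds for all of them simultaneously. Fix one that satisfies (20).

*Step 2: a growing local mode.* Let $V_{\rm loc}=\operatorname{span}\{\phi_i:|i-j|<n\}$. Let $T$ be the compression of $\mathcal L$ to $V_{\rm loc}$ in the sample inner product, which we use for all norms from now on. The boundary terms in (16) vanish on $V_{\rm loc}$, so (18) gives
$$\|T+T^*\|=O_P(s_N).$$

Put $\psi=\phi_j/\|\phi_j\|_M$. Let $w,w'$ be unit vectors in the span of the other hats of $V_{\rm loc}$. From (14), (15) and (19),
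$$
\begin{aligned}
|\langle Tw,w'\rangle_M|&\lesssim N\log^3N,\\
|\langle w,\psi\rangle_M|&\lesssim N^{-1/4}\log^{3/2}N,\\
|\langle T\psi,w\rangle_M|+|\langle Tw,\psi\rangle_M|&\lesssim N^{5/4}\log^{3/2}N.
\end{aligned}
$$
Let $P$ project $V_{\rm loc}$ orthogonally onto $\psi^\perp$. Every vector in $\psi^\perp$ is a multiple of some $w-\langle w,\psi\rangle_M\psi$, whose norm is $1-o(1)$. The three estimates and $\langle T\psi,\psi\rangle_M=O_P(s_N)$ therefore give
$$\|PTP\|=O_P(N\log^3N).$$

Put $\xi=PT\psi$. On $[y_j,y_{j+1}]$ we have $\mathcal L\phi_j=x/(2h_{j+1})\ge1/(4h_{j+1})$, so $C_{j+1,j}\ge1/8-o(1)$. Testing $\xi$ against $\phi_{j+1}$ gives the lower bound in
$$N^{5/4}(\log N)^{-1/2}\lesssim\|\xi\|_M\lesssim N^{5/4}(\log N)^{3/2}.$$
The upper bound follows from the preceding estimates.

Both $\|T+T^*\|$ and $\|PTP\|$ are thus $o_P(\|\xi\|_M)$. In operator norm,
$$T=\langle\cdot,\psi\rangle_M\,\xi-\langle\cdot,\xi\rangle_M\,\psi+o_P(\|\xi\|_M).$$
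The leading operator is skew-adjoint of rank two. Its nonzero eigenvalues $\pm i\|\xi\|_M$ are simple, with eigenvectors $(\psi\mp i\xi/\|\xi\|_M)/\sqrt2$. Perturb the Riesz projection on the circle of radius $\|\xi\|_M/2$ around $i\|\xi\|_M$. This yields an eigenpair $(\lambda,v)$ of $T$ with
$$\|v\|_M=1,\qquad|\lambda|=(1+o_P(1))\|\xi\|_M,\qquad|\langle v,\psi\rangle_M|^2=\tfrac12+o_P(1).$$
Since $\psi$ is asymptotically orthogonal to the span of the other hats, (15) gives $\ell_j|v_j|^2=\frac32+o_P(1)$. Substituting $v$ in (16) and using (20) and (21), we obtain
$$\operatorname{Re}\lambda\ge\big(\tfrac32c-o_P(1)\big)s_N.$$

*Step 3: localisation.* For $0<|i-j|<n$, the eigenvalue equation reads
$$\sum_k(\lambda G_{ik}-C_{ik})v_k=0.$$
For these indices, $|\lambda|\ell_i\gtrsim N^{1/4}(\log N)^{-7/2}\to\infty$. The entries of $G$ are nonnegative, so (15) implies
$$|v_i|\le\tfrac35\max(|v_{i-1}|,|v_{i+1}|).$$
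Start from $v_{j\pm n}=0$ and move inwards. Each coefficient is at most $3/5$ of its inner neighbour in modulus, so
$$|v_{j\pm(n-1)}|\le(3/5)^{n-1}|v_j|.$$
As $|v_j|=O(N^{3/4})$, this is smaller than any power of $1/N$.

The pairing $\langle(\hat{\mathcal L}-\lambda)v,\phi_i\rangle_M$ vanishes unless $i=j\pm n$. There its modulus is at most $(2+|\lambda|)|v_{j\pm(n-1)}|$. By (14) and (19),
$$\epsilon_N:=\|(\hat{\mathcal L}-\lambda)v\|_M\to0.$$

*Step 4: growth of the semigroup.* Duhamel's formula gives
$$v=e^{-t_*\lambda}e^{t_*\hat{\mathcal L}}v-\int_0^{t_*}e^{-t\lambda}e^{t\hat{\mathcal L}}(\hat{\mathcal L}-\lambda)v\,dt.$$
Taking norms,
$$\sup_{0\le t\le t_*}\|e^{t\hat{\mathcal L}}\|\ge\big(e^{-t_*\operatorname{Re}\lambda}+t_*\epsilon_N\big)^{-1}.$$
The right side exceeds any fixed constant with probability at least $1-e^{-b^2/140}-o(1)$. By part 3, the same conclusion holds in the norm of $\mathcal F$. Letting $b\to\infty$ proves part 2. ∎
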